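# How far can perturbed message passing see? The range of edge-private graph neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed message passing (PMP) makes a graph neural network edge-private by normalizing the messages and adding Gaussian noise in every layer. A fixed privacy budget can be spread over any number of layers, so we ask how many hops information can actually travel. Under $(\alpha,\alpha\rho)$-Rényi privacy and maximum degree $D$, the answer for sum aggregation is at most $e\rho D^2+2$, whatever the depth, width and nonlinearities. This bound is asymptotically tight up to a factor $\pi/2$. The limit comes from the normalization. If each node's messages are bounded across layers instead of within each layer, the privacy guarantee is unchanged, and the optimal range for a fixed feature alphabet and large $D$ becomes $\exp((\frac12+o(1))\rho D^2)$. On chains, this change reduces the required budget from linear to logarithmic in the length. No edge-private mechanism improves on that order.

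## 1 Introduction

Graph neural networks (GNNs) are often run on graphs whose edges are confidential, such as payment networks. A standard protection is to bound every message and add Gaussian noise after every aggregation [1, 2]. Wu et al. [1] call this *perturbed message passing* and build their vertical federated learning system VESPER on it. They account for its privacy cost by summing over layers.

Layers are stacked so that a node can use distant features. Without noise, $L$ layers reach $L$ hops. With noise, experiments are less encouraging: Wu et al. find that two layers work best, and Zheng et al. [3] report failures on short chains. Experiments cannot tell whether a better architecture would succeed. Each layer becomes noisier as the depth grows, but a node with memory can average over layers, and a nonlinearity can regenerate a weak signal.

In this paper we study the *range* of PMP, the largest distance from which features can noticeably affect a node, optimized over all architectures. To our knowledge this quantity has not been studied. Our contributions are as follows.

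- We prove an information bound for PMP that holds on every graph and at every depth. It limits the range of the GIN variant to $e\rho D^2+2$, and we attain $(2e/\pi-o(1))\rho D^2$. For the truncated GCN of [1], the threshold $D_{\min}$ takes the place of $D$.
- We show that letting each node choose when to spend its budget raises the range to $\exp((\frac12+o(1))\rho D^2)$ at the same privacy level. We prove that the constant $\frac12$ is optimal.
- We show that labeling chains of length $r$ costs PMP a budget of $\Omega(r)$, while the optimum over all edge-private mechanisms is $\Theta(\log r)$.

## 2 Methodology

### 2.1 Preliminaries

Graphs are finite and undirected, with adjacency matrix $A$, neighborhoods $N(v)$ and degrees $d_v\le D$, where $D\ge2$. Logarithms are natural. All proofs are in the appendices.

**Noisy message passing.** Node $v$ has a feature $x_v\in\mathcal X$ and an i.i.d. random seed $\zeta_v$. Its *history* after $l$ layers is $Y_v^{(l)}=(x_v,\zeta_v,z_v^{(1)},\dots,z_v^{(l)})$, where

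$$h_u^{(l)}=f_l\big(Y_u^{(l-1)}\big),\qquad z_v^{(l)}=\sum_{u\in N(v)}\beta_{uv}h_u^{(l)}+g_v^{(l)}.\tag{1}$$

The $g_v^{(l)}$ are independent standard Gaussian vectors. The $f_l$ are arbitrary measurable maps into Euclidean spaces. We write $Y_v$ for the final history and $Y_S=(Y_v)_{v\in S}$. Unless stated otherwise $\beta_{uv}=1$, which is the GIN aggregator.

To obtain Algorithm 1 of [1], let $h_u^{(l)}$ be the normalized embedding of $u$ multiplied by $W^{(l)}/\theta$, where $W^{(l)}$ is the weight matrix and $\theta$ the noise scale. The self term, the activation and the node-wise decoder are all functions of the history.

**Threat model.** The adversary sees all histories and tries to infer one edge. A mechanism is *$\rho$-private* if its output laws on graphs differing in one edge have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$ [6, 18]. We consider one forward pass with fixed weights, before any amplification by sampling.

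**Definition 1 (Budgets).** A network has *layer budget* $\rho$, or *node budget* $\rho$, if respectively

$$\sum_l\,\sup_Y\big\|f_l(Y^{(l-1)})\big\|^2\le\rho,\qquad\text{or}\qquad \sup_Y\,\sum_l\big\|f_l(Y^{(l-1)})\big\|^2\le\rho .$$

The suprema run over all possible histories. PMP uses the first condition, which implies the second. The following is an instance of the Rényi filter of Feldman and Zrnic [7].

**Proposition 1.** *A network with node budget $\rho$ is $\rho$-private.*

**Definition 2 (Range).** A network *reaches distance $r$* if there are a graph, a node $v$ and two feature assignments that agree at all nodes at distance less than $r$ from $v$, such that the two laws of $Y_v$ have total variation distance at least $1/2$. We write $R_{\rm layer}(\rho,D)$ and $R_{\rm node}(\rho,D)$ for the supremum of such $r$ over all networks with the corresponding budget.

We take $\mathcal X$ finite with $|\mathcal X|\ge5$. Finiteness matters only in Theorem 3.

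### 2.2 An information bound for perturbed message passing

Coupling two runs layer by layer gives nothing at large depth. With $L$ equal layers, a changed message alters a neighbor's output with probability of order $\sqrt{\rho/L}$ per layer, and these probabilities sum to $\sqrt{\rho L}$. We track mutual information instead.

**Theorem 1 (Information bound).** *Fix a graph, coefficients $\beta_{uv}$ and a network with layer budget $t$. Put $M_{vu}=d_v\beta_{uv}^2A_{vu}$. Let $\xi$ be a finite-valued random variable, with $(\xi,x)$ independent of the seeds and the noise. Suppose that $I(\xi;x_S)\le\sum_{u\in S}\iota_u$ for every node set $S$. Then for every $S$,*

$$I(\xi;Y_S)\le\sum_{v\in S}\big(e^{tM}\iota\big)_v .$$

*This remains true if the maps $f_l$ depend on the node and on the graph.*

The budget plays the role of time, and the number of layers does not appear.

### 2.3 Analysis of GIN and GCN

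**Theorem 2 (Range of PMP).** *For all $\rho$ and $D$,*

$$R_{\rm layer}(\rho,D)\le e\rho D^2+2 .$$

*For every $\varepsilon>0$ there is $C_\varepsilon$ such that, whenever $D\ge C_\varepsilon$ and $\rho D^2\ge C_\varepsilon$,*

$$R_{\rm layer}(\rho,D)\ge(2e/\pi-\varepsilon)\rho D^2 .$$

The lower bound uses a network of width three. Each node keeps an exponentially weighted average of its input and transmits the sign.

The truncated GCN of [1] uses $\beta_{uv}=((d_u+1)(d_v+1))^{-1/2}$ if $d_v\ge D_{\min}$, and $\beta_{uv}=0$ otherwise.

**Proposition 2.** *Run the truncated GCN on a graph with arbitrary degrees, with the noise that [1, Proposition 2] prescribes for privacy level $\rho$. If it reaches distance $r$ at node $v$, then*

$$r\le e\rho D_{\min}^2+\log(d_v+1)+2 .$$

A small $D_{\min}$, chosen to accommodate low-degree nodes, therefore limits the range in the dense parts of the graph as well.

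### 2.4 Improvements of PMP through node budgets

Under a layer budget, a node pays for every layer, including those in which it has nothing to report. Under a node budget it can wait for free. Any architecture can be given a node budget by clipping each message to the square root of the sender's remaining budget. The simplest example is the following.

**Algorithm 1 (Pulse passing with threshold $b$).**

1. A node whose feature is "source" sends the scalar $\sqrt\rho$ in layer 1.
2. Any other node sends $\sqrt\rho$ in the layer after its input $z_v^{(l)}$ first exceeds $b$.
3. All other messages are zero.

**Theorem 3 (Range under node budgets).** *Algorithm 1, with a suitable threshold, reaches distance $r$ whenever*

$$(D-4)\sqrt\rho\ \ge\ \sqrt{2\log(4D^2r)}+\sqrt{2\log(4D^2)}.\tag{2}$$

*Conversely, for an absolute constant $C$,*

$$\log R_{\rm node}(\rho,D)\le\tfrac12\rho D^2+C\Big(\sqrt{\rho D^2\log D}+\log D\Big)+\log|\mathcal X|.\tag{3}$$

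*Hence $\log R_{\rm node}=(\frac12+o(1))\rho D^2$ when $\mathcal X$ is fixed, $D\to\infty$ and $\rho D^2/\log D\to\infty$.*

For example, $D=50$ and $\rho=0.1$ give $R_{\rm layer}\le681$ and $R_{\rm node}>10^{18}$.

The idea behind (3) is that a node must learn *when* to speak. Its entire input is within Kullback–Leibler divergence $\rho D^2/2$ of pure noise. It can therefore single out only about $e^{\rho D^2/2}$ different moments.

## 3 A case study on chains

We analyze the chain task used as a benchmark in [3]. The graph is a disjoint union of paths with $r$ edges each. One endpoint of each path has feature $+$ or $-$, and all other nodes are blank. A mechanism *succeeds* if, on every such input, each node is assigned the sign of its own path with probability at least $0.9$.

**Proposition 3.**

1. *A network with layer budget $\rho$ and a node-wise decoder succeeds only if $\rho\ge(r-2)/(4e)$.*
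2. *A network with node budget $8\log(20r^2)$ and a node-wise decoder succeeds, for any number of paths.*
3. *Every successful $\rho$-private mechanism has $16\rho\ge0.045\lfloor\log_2r\rfloor-\log2$.*

The third part makes no assumption on the architecture or on how privacy is proved.

## 4 Related Works

### 4.1 Graph learning with edge privacy

GAP [2] and VESPER [1] use layer budgets. Zheng et al. [3] and Wei et al. [4] obtain privacy bounds that converge with depth, by hiding the intermediate states of a contraction. Their privacy level is no longer the layer budget, so Theorem 2 does not bound their range in terms of that level. Proposition 3(3) does not depend on the accounting. Zhang et al. [5] give utility guarantees for a private one-layer GCN.

Adaptive spending of individual budgets is due to [7]. Private core decomposition algorithms also exploit the fact that each node changes state only once [8]. Our contribution is to determine how much this freedom is worth for message passing.

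### 4.2 Information flow in noisy networks

The proof of Theorem 1 adapts the entropy hierarchy of Lacker [9], in the set-indexed form that Lacker, Yeung and Zhou [10] developed for propagation of chaos. The classical tool for noisy networks is strong data processing [11, 12]. It gives a range of $O(\rho D^3)$ (Appendix C), which loses a factor $D$ for PMP.

That a bit can cross a noisy network at positive speed goes back to Rajagopalan and Schulman [13]. The exponent in Theorem 3 is a network analogue of the synchronization threshold of a single channel [14]. Our converse uses disagreement percolation [15], with a coupling in the spirit of those for interactive systems in [16].

## 5 Conclusion and discussions

The range of PMP is linear in $\rho D^2$. Exchanging a sum and a supremum in its normalization makes the range exponential, with the same privacy guarantee. These results describe what networks can compute, and we make no claim about what training will find. The constant in Theorem 2 remains undetermined between $2e/\pi$ and $e$. Appendix C discusses aggregators other than weighted sums.

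## A Some standard tools

**Lemma 1 ([6, 7]).** *Let $P$ and $P'$ be laws of a finite sequence of vectors. Suppose that, given the past, the $l$-th vector is $N(\mu_l,I)$ under $P$ and $N(\mu_l',I)$ under $P'$. If $\sum_l\|\mu_l-\mu_l'\|^2\le s$ along every sequence, then $D_\alpha(P\|P')\le\alpha s/2$, and every event $E$ satisfies*

$$P(E)\le\big(e^{\alpha s/2}P'(E)\big)^{1-1/\alpha}.$$

*Proof.* Integrating out one vector at a time shows that $(dP/dP')^\alpha\exp(-\frac{\alpha(\alpha-1)}2\sum_l\|\mu_l-\mu_l'\|^2)$ has mean one under $P'$. This gives the first claim, and Hölder's inequality gives the second. ∎

**Lemma 2.** *Let $a$ be a bounded random vector and $g$ a standard Gaussian vector independent of $(a,\xi,W)$. With $Z_s=\sqrt s\,a+g$,*

$$\frac{d}{ds}I(\xi;Z_s\mid W)=\tfrac12\,\mathbb E\big\|\mathbb E[a\mid Z_s,W,\xi]-\mathbb E[a\mid Z_s,W]\big\|^2 .$$

*Proof.* We have $I(\xi;Z_s\mid W)=I(a;Z_s\mid W)-I(a;Z_s\mid W,\xi)$. The formula of [17] states that $\frac d{ds}I(a;Z_s)=\frac12\mathbb E\|a-\mathbb E[a\mid Z_s]\|^2$. Apply it conditionally to both terms and use Pythagoras' theorem. ∎

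## B Missing proofs

### Proof of Proposition 1

Condition on the seeds. Given the past, adding the edge $uv$ shifts the mean of $z_v^{(l)}$ by $h_u^{(l)}$ and the mean of $z_u^{(l)}$ by $h_v^{(l)}$. Apply Lemma 1 with $s=2\rho$. ∎

### Proof of Theorem 1

Let $t_l=\sup\|f_l\|^2$. Fix a layer $l$ and write $h_u^{(l)}=\sqrt{t_l}\,b_u$ with $\|b_u\|\le1$. For $s\in[0,t_l]$ define

$$Y_v(s)=\Big(Y_v^{(l-1)},\ \sqrt s\sum_{u\in N(v)}\beta_{uv}b_u+g_v^{(l)}\Big),\qquad J_s(S)=I(\xi;Y_S(s)).$$

Then $J_0(S)=I(\xi;Y_S^{(l-1)})$ and $J_{t_l}(S)=I(\xi;Y_S^{(l)})$.

Put $\Delta_u=\mathbb E[b_u\mid Y_S(s),\xi]-\mathbb E[b_u\mid Y_S(s)]$. If $u\in S$, then $\Delta_u=0$. Otherwise $\|\Delta_u\|$ is at most twice the total variation distance between the two conditional laws of $b_u$. Pinsker's inequality then gives

$$\mathbb E\|\Delta_u\|^2\le2I(\xi;b_u\mid Y_S(s))\le2\big(J_s(S\cup\{u\})-J_s(S)\big).$$

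By Lemma 2 and Cauchy–Schwarz,

$$\frac d{ds}J_s(S)=\frac12\sum_{v\in S}\mathbb E\Big\|\sum_{u\in N(v)}\beta_{uv}\Delta_u\Big\|^2\le\sum_{v\in S}\sum_{u\notin S}M_{vu}\big(J_s(S\cup\{u\})-J_s(S)\big).$$

Write the right side as $(\mathcal AJ_s)(S)$. The operator $\mathcal A$ is a Markov generator on node sets, so $e^{s\mathcal A}$ has nonnegative entries.

We may assume $t=\sum_lt_l$. Concatenating the layers gives an absolutely continuous $J$ on $[0,t]$ with $J'\le\mathcal AJ$. The function $\phi_s(S)=\sum_{v\in S}(e^{sM}\iota)_v$ satisfies $\phi_0\ge J_0$ and

$$\phi_s'(S)=\sum_{v\in S}\sum_uM_{vu}(e^{sM}\iota)_u\ge(\mathcal A\phi_s)(S).$$

So $e^{(t-s)\mathcal A}(\phi_s-J_s)$ is nondecreasing in $s$ and nonnegative at $s=0$. Hence $J_t\le\phi_t$. ∎

### Proof of the upper bound in Theorem 2 and of Proposition 2

Let a uniform bit $\xi$ choose between the two feature assignments. Take $\iota_u=\log2$ where they differ and $\iota_u=0$ elsewhere. By Pinsker's inequality, total variation distance at least $1/2$ implies $I(\xi;Y_v)\ge1/8$. Also $(M^j\iota)_v=0$ for $j<r$.

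For GIN the row sums of $M$ are at most $D^2$, so

$$\frac18\le\log2\sum_{j\ge r}\frac{(\rho D^2)^j}{j!}\le\log2\cdot e^{-r}\sum_{j\ge0}\frac{(e\rho D^2)^j}{j!}=\log2\cdot e^{e\rho D^2-r}.\tag{4}$$

The claim follows because $\log(8\log2)<2$.

For the truncated GCN, the sensitivity used in [1] is at least $\sqrt2\|W^{(l)}\|_{\rm op}/D_{\min}$. The prescribed noise therefore gives

$$t=\sum_l\|W^{(l)}\|_{\rm op}^2/\theta^2\le\rho D_{\min}^2 .$$

Since $M_{vu}\le A_{vu}/(d_u+1)$, the vector $w=(d_u+1)_u$ satisfies $Mw\le w$. Hence $(M^j\iota)_v\le(d_v+1)\log2$. The computation in (4) now gives $1/8\le(d_v+1)\log2\cdot e^{et-r}$. ∎

### Proof of the lower bound in Theorem 2

**Step 1: constants.** Fix $c>\sqrt{2\pi/e}$ and $\kappa$ with $2/\sqrt e<\kappa<c\sqrt{2/\pi}$. By Stirling's formula, $\mathbb P[\mathrm{Poi}(n/2)=n]=(\sqrt e/2)^{n+o(n)}$. So we can fix $n$ with $\kappa^n\,\mathbb P[\mathrm{Poi}(n/2)\ge n]>1$. For every large integer $L_0$, with $p=n/(2L_0)$,

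$$\kappa^n\,\mathbb P[\mathrm{Bin}(L_0,p)\ge n]\ge1.\tag{5}$$

Fix such an $L_0$. Fix also $a_*>0$ with $\sqrt{2/\pi}\,(1-a_*^2)>\kappa/c$.

**Step 2: the network.** Take a complete $k$-ary tree with $k=D-1$. The leaves all have feature $+$ or all have feature $-$. The feature of an internal node is its height modulo 3.

Messages lie in $\mathbb R^3$. A node of height $j$ writes in coordinate $j \bmod 3$ and reads coordinate $(j-1)\bmod 3$, so it hears only its children. Let $z^{(l)}$ be the value it reads. It draws $T^{(0)}\sim N(0,1)$ from its seed and sets

$$T^{(l)}=(1-p)T^{(l-1)}+\sqrt{p(2-p)}\,z^{(l)},\qquad \sigma^{(l)}=\operatorname{sign}T^{(l)}.$$

For a leaf, $\sigma^{(l)}$ is its feature. The message in layer $l$ is $\sqrt{t_0}\,\sigma^{(l-1)}$, where $t_0=c^2p/((2-p)k^2)$.

Unrolling the recursion gives $T^{(l)}=Z+\sum_{u=1}^k\chi_u$. Here $Z\sim N(0,1)$ is independent of the children, whose contributions

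$$\chi_u=\frac ck\sum_{i=1}^lp(1-p)^{i-1}\sigma_u^{(l-i)}$$

are i.i.d. and bounded by $c/k$ in absolute value.

Let $m_j(l)$ be the mean of $\sigma^{(l)}$ at height $j$ when the leaves are $+$. With $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function,

$$m_j(l)=\mathbb E\,\psi\Big(\sum_u\chi_u\Big),\qquad a:=\mathbb E\sum_u\chi_u=c\sum_{i=1}^lp(1-p)^{i-1}m_{j-1}(l-i).$$

**Step 3: the gain of one level.** We claim that for all large $k$, uniformly in $j$ and $l$,

$$m_j(l)\ge(\kappa/c)\min(a,a_*).\tag{6}$$

Run both feature assignments with the same seeds and noise. The updates are monotone, so $\chi_u^+\ge\chi_u^-$. By symmetry, $\chi_u^-$ has the law of $-\chi_u^+$. In particular $a\ge0$. Replacing one child at a time gives

$$2m_j(l)=\sum_u\mathbb E\int_{\chi_u^-}^{\chi_u^+}\psi'(B_u+y)\,dy,\qquad B_u=\sum_{w<u}\chi_w^++\sum_{w>u}\chi_w^- .$$

The variable $B_u$ is independent of $\chi_u^\pm$, and $\mathbb EB_u^2\le a^2+c^2/k$. Since $\psi'(x)\ge\sqrt{2/\pi}\,(1-x^2/2)$, we obtain

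$$m_j(l)\ge\sqrt{2/\pi}\;a\,(1-a^2-2c^2/k).$$

This proves (6) for $a\le a_*$. For $a>a_*$, note that $\psi$ is increasing and 1-Lipschitz, so $m_j(l)\ge\psi(a_*)-c/\sqrt k$. As $\psi(a_*)>\kappa a_*/c$, this proves (6) in that case too.

**Step 4: propagation.** Put $\delta=\kappa^{-n}a_*/c<1$. Suppose that $m_j(l)\ge\delta$ for all $l\ge l_0$. Induction on $i\le n$ using (6) gives

$$m_{j+i}(l_0+l)\ge\delta\kappa^i\,\mathbb P[\mathrm{Bin}(l,p)\ge i]\qquad(l\ge0).$$

Indeed, the weights in $a$ are the law of the time of the first success, and these lower bounds never exceed $a_*/c$. By (5), $m_{j+n}(l)\ge\delta$ for all $l\ge l_0+L_0$. Since $m_0\equiv1$, we get $m_{bn}(bL_0)\ge\delta$ for every integer $b\ge0$.

Give the tree height $bn+1$, and follow the first $bL_0$ layers with one layer of amplitude $4/(k\delta)$. With $+$ leaves, the root then reads a value of mean at least 4 and variance at most $1+16/(k\delta^2)\le2$. By Chebyshev's inequality and symmetry, its sign matches the leaves with probability at least $7/8$ under either assignment. The total layer budget is

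$$\frac1{k^2}\Big(\frac{c^2}{2(2-p)}\,bn+\frac{16}{\delta^2}\Big).$$

Taking $c^2$ close to $2\pi/e$ and $p$ small brings the coefficient of $bn$ arbitrarily close to $\pi/(2e)$. The largest affordable $b$ gives the claim. ∎

### Proof of Theorem 3, achievability

Let $s_1,s_2$ be the two terms on the right of (2). Run $r$ layers of Algorithm 1 with $b=2\sqrt\rho+s_1$ on the complete $(D-1)$-ary tree of height $r$. Compare the assignment in which all leaves are sources with the one that has no source.

Call a leaf *good* if all its $r$ noise values are at most $s_1$. Call a node of height $i\ge1$ *good* if the same holds, its noise in layer $i$ exceeds $-s_2$, and at most one of its children is bad.

Goodness depends only on the noise in the node's subtree, so it is independent across siblings. By induction a node is bad with probability at most $D^{-2}$, because

$$re^{-s_1^2/2}+e^{-s_2^2/2}+\binom{D-1}{2}D^{-4}\le D^{-2}.$$

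Apart from its good children, a good node hears at most two pulses, from its parent and from one bad child. These cannot take its input above $b$. So, by induction on the height, no good node crosses the threshold when there is no source.

When the leaves are sources, a good node of height $i\ge1$ first crosses in layer $i$. Indeed, by induction its good children fire exactly in that layer, and $(D-2)\sqrt\rho-s_2\ge b$ by (2). The total variation distance at the root is therefore at least $1-2D^{-2}\ge1/2$. ∎

### Proof of Theorem 3, converse

Put $\lambda=\rho D^2$ and $a_v^{(l)}=\sum_{u\in N(v)}h_u^{(l)}$. By Cauchy–Schwarz, $\sum_l\|a_v^{(l)}\|^2\le\lambda$ always. For $\alpha>1$ set

$$q=(128D^3)^{-12},\qquad\nu=q^3/8,\qquad\gamma=\nu D^{-2}e^{-\alpha\lambda/2}(q/D)^{\alpha/(\alpha-1)}.$$

**Step 1: windows.** Let $e_l$ be the sum, over $x\in\mathcal X$, of $\mathbb E\|h^{(l)}\|^2$ for an *isolated* node with feature $x$. Then $\sum_le_l\le|\mathcal X|\rho$. Call an interval of layers *light* if its $e_l$ sum to at most $\gamma$.

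Alternately take a maximal light interval, possibly empty, and one further layer. Each such pair uses more than $\gamma$. This splits the layers into

$$K\le2|\mathcal X|\rho/\gamma+1$$

windows, each of which is light or a single layer.

**Step 2: a sampler that usually ignores its input.** For each node and window, draw an independent uniform $U\in[0,1]$ and standard Gaussian proposals $g^{(l)}$, with density $\varphi$. Write

$$\ell_l(z)=\exp\big(\langle a^{(l)},z\rangle-\|a^{(l)}\|^2/2\big).$$

Before layer $l$, let $\Lambda$ be the product of $\ell_i(z^{(i)})$ over the earlier layers of the window. Let $\underline\Lambda$ be the running minimum of $\Lambda$. Both start at 1.

The node outputs $z^{(l)}=g^{(l)}$ if it has not yet rejected in this window and $\Lambda\ell_l(g^{(l)})\ge U$. Otherwise it *rejects*, and uses fresh randomness to draw $z^{(l)}$ from the density proportional to $(\Lambda\ell_l-\underline\Lambda)_+\varphi$.

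To see that this generates the law (1), we use the following invariant. Given all histories so far, the samplers' hidden states are independent. A sampler has not yet rejected with probability $\underline\Lambda/\Lambda$, and in that case its $U$ is uniform on $[0,\underline\Lambda]$.

Under the invariant, accepted outputs have subdensity $\min(\underline\Lambda,\Lambda\ell_l)\varphi/\Lambda$. Since $\int\ell_l\varphi=1$, the other outputs have subdensity $(\Lambda\ell_l-\underline\Lambda)_+\varphi/\Lambda$. The sum is $\ell_l\varphi$, the density of $N(a^{(l)},I)$. Bayes' rule, applied at each node separately, restores the invariant.

**Step 3: rejections are rare.** For a node and a window, let $V=\sum\|a^{(l)}\|^2$ over the window, and let $Q_l$ be the partial sums of $\langle a^{(l)},g^{(l)}\rangle$ in the window. The first rejection requires $Q_l-V/2<\log U$ for some $l$. Since $\nu\le q$, one of three events must then occur:

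- (a) $U>e^{-q}$;
- (b) $V\le\nu$ and $\min_lQ_l\le-q/2$;
- (c) $V>\nu$.

Fix $j$ nodes at pairwise distance at least 3, each with a light window. We claim that, for each of the three types, all $j$ events of that type occur with probability at most $q^j$.

For (a), this follows from independence.

For (b), stop each node's sums $Q$ and $V$ when $Q$ first reaches $-q/2$ or less. Each $a^{(l)}$ is determined before the proposals of layer $l$ are drawn. So with $\omega=q/(2\nu)$, the variable $\exp(-\omega\sum Q-\omega^2\sum V/2)$, where the sums run over the $j$ nodes, has mean one. On the event in question it is at least $e^{jq^2/(8\nu)}=e^{j/q}\ge q^{-j}$.

For (c), each of the $j$ nodes has a neighbor $u$ with $\sum\|h_u^{(l)}\|^2>\nu/D^2$ over the corresponding window. These neighbors are distinct, and there are at most $D^j$ ways to choose them. Fix a choice, and modify the network by setting their inputs $a_u^{(l)}$ to zero. They become independent isolated nodes, so by Markov's inequality the event has probability at most $(\gamma D^2/\nu)^j$. By Lemma 1 with $s=j\lambda$, its probability in the original network is at most

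$$\big(e^{\alpha\lambda/2}\gamma D^2/\nu\big)^{j(1-1/\alpha)}=(q/D)^j .$$

Summing over the choices proves the claim.

**Step 4: disagreement paths.** Take two feature assignments that agree at distance less than $r$ from $v$, where $r\ge6K$. Run both with the same seeds and sampler randomness. Let $\tau(w)$ be the first $l$ at which the two histories $Y_w^{(l)}$ differ.

If $1\le\tau(w)<\infty$, then the inputs of $w$ differed in some layer up to $\tau(w)$, so a neighbor has a smaller $\tau$. Moreover, the two outputs in layer $\tau(w)$ cannot both equal the proposal. So in at least one run, $w$ rejects in the window containing $\tau(w)$.

Suppose $\tau(v)<\infty$. Then there is a path from $v$ to distance at least $r$ along which $\tau$ strictly decreases. Put $w_1=v$. Let $w_{i+1}$ be the successor of the last node on the path within distance 2 of $w_i$. This defines $n=\lfloor r/3\rfloor\ge2K$ nodes at pairwise distance at least 3, with consecutive nodes at distance exactly 3, and with $\tau(w_1)>\dots>\tau(w_n)\ge1$.

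A single-layer window contains at most one of these times, so at least $n/2$ of them lie in light windows. Hence at least $n/12$ of the nodes have an event of the same type, in a light window, in the same run.

There are at most $D^{3n}$ node sequences, $2^{n+K}\le4^n$ monotone window sequences, $2^n$ subsets, and 6 choices of run and type. By Step 3,

$$\mathbb P[\tau(v)<\infty]\le6\big(8D^3q^{1/12}\big)^n=6\cdot16^{-n}<\tfrac12 .$$

Therefore $R_{\rm node}\le12|\mathcal X|\rho/\gamma+6$. Finally,

$$\log(1/\gamma)=\frac{\alpha\lambda}2+O\Big(\frac\alpha{\alpha-1}\log D\Big).$$

Taking $\alpha=1+\sqrt{(\log D)/\lambda}$ and using $\log\rho\le\sqrt\lambda$ gives (3). ∎

### Proof of Proposition 3

Part 1 is Theorem 2 with $D=2$, applied to the far endpoint of a path.

For part 2, the labeled endpoint sends $\pm\sqrt\rho$ in layer 1. Every other node waits until $|z_v^{(l)}|>\sqrt\rho/2$. It then adopts the sign of that value and sends $\sqrt\rho$ times this sign once. A given path is labeled correctly if the $r^2$ noise values of its blank nodes in the first $r$ layers all lie in $(-\sqrt\rho/2,\sqrt\rho/2)$. This fails with probability at most $2r^2e^{-\rho/8}=0.1$.

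For part 3, let $G_0$ consist of two paths $u_0\dots u_r$ and $v_0\dots v_r$, with $x_{u_0}=+$ and $x_{v_0}=-$. Obtain $G_j$ by replacing the edges $u_{j-1}u_j$ and $v_{j-1}v_j$ with $u_{j-1}v_j$ and $v_{j-1}u_j$. By group privacy [18], changing $k$ edges costs at most $k^2\rho$ in Kullback–Leibler divergence. So the output on $G_j$ has divergence at most $16\rho$ from the output on $G_0$.

Put $n=\lfloor\log_2r\rfloor$, and let $J$ be uniform on $\{1,\dots,2^n\}$. Let $Z\in\{\pm1\}^{2^n}$ be the predictions at $u_1,\dots,u_{2^n}$. Consider the dyadic interval of length $2^{n-i}$ that contains $J$. Let $F_i$ be the average of $Z$ on it. For $i<n$, let $\Delta_i$ be half the difference between the averages on its left and right halves.

On input $G_0$, the index $J$ is independent of $Z$. So $F_{i+1}=F_i\pm\Delta_i$ with a fair sign, given $Z$ and the current interval. The conditional mean of $2-F_{i+1}^2$ is then

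$$2-F_i^2-\Delta_i^2\le(2-F_i^2)\,e^{-\Delta_i^2/2}.$$

Since $F_n^2=1$, iterating gives $\mathbb E\exp(\frac12\sum_i\Delta_i^2)\le2$.

On input $G_J$, the true label of $u_i$ is $+$ exactly when $i<J$. Suppose an interval has length $2h$ and $j$ of its entries precede $J$. The true labels then give $\Delta_i=\min(j,2h-j)/h$, whose mean over $j\in\{0,\dots,2h-1\}$ is $1/2$. Prediction errors lower this mean by at most $0.2$, so $\mathbb E\Delta_i^2\ge0.09$.

The Donsker–Varadhan inequality for the two laws of $(J,Z)$ now gives $0.045\,n\le16\rho+\log2$. ∎

## C Discussions: beyond weighted sums

Wu et al. suggest privatizing max pooling through smooth sensitivity, and attention through bounded kernels [1]. At bounded degree, no such aggregator escapes a linear range as long as Rényi privacy is accounted layer by layer.

**Proposition 4.** *Suppose that each $z_v^{(l)}$ is drawn independently from a kernel that takes $Y_v^{(l-1)}$ and the multiset of the neighbors' histories. Suppose that removing one element of the multiset always changes the output law by at most $\rho_l$ in Kullback–Leibler divergence, and that $\sum_l\rho_l\le\rho$. Then the range is at most $4e\rho D^3+2$.*

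*Proof.* We follow the percolation argument of [12]. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\mathrm{KL}(P\|Q)$. By [19], if any two output laws of a channel $X\to Z$ satisfy $H^2\le\eta$, then $I(\xi;Z)\le\eta I(\xi;X)$ for every Markov chain $\xi\to X\to Z$.

Fix a node's own history, and apply the triangle inequality for $H$ through the empty multiset. This shows that layer $l$ contracts information about the neighbors' histories by the factor $\eta_l=\min(1,4D^2\rho_l)$.

Take $\xi$ and $\iota$ as in (4), and let $\phi(l)=\prod_{i\le l}(I+\eta_iA)\,\iota$. We claim that for every node set $S$ and all indices $l_v$,

$$I\big(\xi;(Y_v^{(l_v)})_{v\in S}\big)\le\sum_{v\in S}\phi_v(l_v).$$

This is clear when all indices are zero. We induct on the largest index $l$, and then on the number of nodes attaining it. Pick $v$ with $l_v=l$. Let $W$ be the same collection with $l_v$ lowered by one, and let $X=Y_{N(v)}^{(l-1)}$. Contraction, applied conditionally on $W$, gives

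$$I(\xi;W,z_v^{(l)})\le(1-\eta_l)I(\xi;W)+\eta_lI(\xi;W,X).$$

By induction, this is at most the claimed bound for $W$ plus $\eta_l(A\phi(l-1))_v$, which proves the claim.

Hence $I(\xi;Y_v)\le(e^{4\rho D^2A}\iota)_v$. The computation (4), with $4\rho D^3$ in place of $\rho D^2$, finishes the proof. ∎

We do not know whether a nonlinear aggregator can exceed the order $\rho D^2$ of sum pooling.
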